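# One Least-Squares Problem: A Short Proof of the Identifiable Window Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—**The AdaptivePnP method of Duba-Sullivan, Reid, Bouman, and Buzzard estimates a noise level $\sigma$ and a step size $\gamma$ inside an identifiable window, the set on which both normalized Cramér–Rao bounds meet a tolerance. Their main theorem shows that the two bounds are monotone in $\rho=\gamma/\sigma$, determines their limits, and concludes that the window is an interval of ratios. Its proof treats each bound by differentiating a quotient and symmetrizing a double sum. We give a proof that needs neither operation. Both bounds are expressed through one scalar least-squares problem, posed once for the eigenvalues of the model and once for the reciprocals of the nonzero ones. The ratio $\rho$ occurs only in the denominators of this problem, so monotonicity can be read off term by term. The argument is self-contained and gives the whole theorem, including strictness, zero eigenvalues, and all limits.

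**Index Terms—**Cramér–Rao bound, identifiability, least squares, plug-and-play priors, variance components

## I. Introduction

Plug-and-play (PnP) reconstruction [1] requires values for a measurement noise level $\sigma$ and a step size $\gamma$. Duba-Sullivan, Reid, Bouman, and Buzzard [2] obtain both by maximizing a Gaussian likelihood over the parameters whose normalized Cramér–Rao bounds are small. This constrained problem is tractable because of their identifiable window theorem [2, Thm. A.2]: one bound falls and the other rises with $\rho=\gamma/\sigma$, so the admissible ratios form an interval.

The only earlier proof we know is the original one. It writes each bound in terms of a quotient $(\sum_i x_i)^2/\sum_i x_i^2$, in which every $x_i$ depends on $\rho$. It differentiates the quotient, symmetrizes the resulting double sum, and finds the sign from identities for pairs of eigenvalues. This calculation, and the evaluation of the limits, is carried out once for each bound.

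Several classical ideas suggest a shorter route. In matrix analysis, a Schur complement is a partial minimum of a quadratic form, and is therefore monotone in that form [3], [4, App. A.5.5]. In estimation theory, the same fact identifies the reciprocal of a Cramér–Rao bound with a least-squares residual [5]. In information theory, adding independent noise cannot increase Fisher information [6]. However, these general principles do not by themselves supply the strictness conditions or the limits in the theorem.

In this paper, we apply the least-squares characterization to the model of [2] and find that both halves of the theorem describe a single elementary function. The model and theorem are due to [2], and the characterization is classical. We verify the $2\times2$ case that we need, so no cited result is used as a step in the proof.

The paper contributes:

- A formula for both bounds in terms of one function whose monotonicity is visible from its definition; and
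- A proof of the full identifiable window theorem that never differentiates the bounds and contains no double sums.

## II. Identifiable Window

### A. Residual Model

We use the setting and notation of [2]. Let $A\in\mathbb R^{M\times N}$ be a forward operator, and let $\Lambda=\operatorname{diag}\{\lambda_i\}$ hold the eigenvalues $\lambda_1,\dots,\lambda_M\ge0$ of $AA^{\mathsf T}$. In an eigenbasis, the data-fitting residual is modeled as a vector $\tilde Z$ with independent components

$$
\tilde Z_i\sim\mathcal N(0,s_i),\qquad s_i=\sigma^2+\gamma^2\lambda_i. \tag{1}
$$

The unknown parameter is $\theta=(\sigma^2,\gamma^2)\in(0,\infty)^2$, and $\rho=\gamma/\sigma$. As in [2], we assume throughout that **$\Lambda$ is not a multiple of $I$**. In particular, the number $M_0$ of zero eigenvalues is less than $M$.

### B. Definition of the Window

Let $\mathcal I(\theta)=-\mathbb E[\nabla_\theta^2\log p_\theta(\tilde Z)]$, where $p_\theta$ is the density of (1). The normalized Cramér–Rao bounds are

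$$
V_\sigma=\frac{[\mathcal I(\theta)^{-1}]_{11}}{\sigma^4},\qquad
V_\gamma=\frac{[\mathcal I(\theta)^{-1}]_{22}}{\gamma^4}. \tag{2}
$$

For $\tau>0$, the identifiable window is

$$
\mathcal W_\tau=\{\theta: V_\sigma\le\tau^2\text{ and }V_\gamma\le\tau^2\}. \tag{3}
$$

The identifiable maximum likelihood (IML) estimator of [2] maximizes the likelihood over $\mathcal W_\tau$.

## III. Least-Squares Form of the Bounds

### A. Reduction to One Function

This section explains the argument, and the Appendix gives the formal statements and complete proofs. For a nonempty list $a=(a_1,\dots,a_n)$ of nonnegative numbers and $t>0$, define

$$
H_a(t)=\min_{c\in\mathbb R}\ \sum_{i=1}^n\left(\frac{a_i-c}{a_i+t}\right)^2. \tag{4}
$$

Let $\lambda=(\lambda_1,\dots,\lambda_M)$, and let $\mu$ list the reciprocals of the $M-M_0$ nonzero eigenvalues, with multiplicity. Lemma A.1 shows that the bounds depend only on $\rho$ and satisfy

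$$
\boxed{\ \frac{2}{V_\gamma(\rho)}=H_\lambda(\rho^{-2}),\qquad
\frac{2}{V_\sigma(\rho)}=M_0+H_\mu(\rho^{2}).\ } \tag{5}
$$

Increasing $t$ enlarges every denominator in (4) and leaves every numerator unchanged. Hence $H_a$ is nonincreasing, so $V_\gamma$ is nonincreasing and $V_\sigma$ is nondecreasing. Lemma A.2 adds strictness and the limits of $H_a$. Theorem A.3, the identifiable window theorem, then follows by substitution.

### B. Comparison With the Original Proof

Two features of (5) account for the simplification. First, we leave the minimum over $c$ unevaluated when comparing two values of $t$. Evaluating it produces a quotient whose numerator and denominator move in the same direction, which is the difficulty that the derivative calculations in [2] resolve.

Second, the two bounds share one analysis. If $\lambda_i>0$, then $\tilde Z_i/\sqrt{\lambda_i}$ has variance $\gamma^2+\sigma^2\lambda_i^{-1}$. This is model (1) with the parameters exchanged and the eigenvalue inverted, which explains the appearance of $\mu$. The other $M_0$ components are pure noise, and each adds $1$ to $2/V_\sigma$.

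## IV. Conclusion

We proved the identifiable window theorem of [2] by reducing both normalized Cramér–Rao bounds to the least-squares problem (4). One termwise comparison replaces the two derivative calculations, and the limits of one function give the limits of both bounds. The hypotheses are unchanged, and every conclusion is retained.

## Appendix: Proofs for the Identifiable Window

**Lemma A.1** (Least-Squares Form). *The matrix $\mathcal I(\theta)$ is positive definite, and (5) holds.*

*Proof.* Up to a constant, the negative log-density of $\mathcal N(0,s)$ is $\frac12(\log s+z^2/s)$. Its second derivative in $s$ is $z^2/s^3-1/(2s^2)$, which has mean $1/(2s^2)$. The components in (1) are independent, and $s_i$ is linear in $\theta$ with gradient $(1,\lambda_i)$. Thus, for $h\in\mathbb R^2$,

$$
2\,h^{\mathsf T}\mathcal I(\theta)h=\sum_{i=1}^M\left(\frac{h_1+h_2\lambda_i}{\sigma^2+\gamma^2\lambda_i}\right)^2. \tag{6}
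$$

This is positive for $h\ne0$ because the $\lambda_i$ take at least two values.

For any positive definite $2\times2$ matrix $B$, completing the square gives

$$
\min_c\,(B_{11}-2cB_{12}+c^2B_{22})=\frac{\det B}{B_{22}}=\frac1{[B^{-1}]_{11}},
$$

and likewise with the indices exchanged. Taking $h=(-c,1)$ and $h=(1,-c)$ in (6), and multiplying by $\gamma^4$ and $\sigma^4$ respectively, we obtain

$$
\frac2{V_\gamma}=\min_c\sum_{i=1}^M\left(\frac{\lambda_i-c}{\lambda_i+\rho^{-2}}\right)^2,\qquad
\frac2{V_\sigma}=\min_c\sum_{i=1}^M\left(\frac{1-c\lambda_i}{1+\rho^2\lambda_i}\right)^2.
$$

The first minimum is $H_\lambda(\rho^{-2})$. In the second, each term with $\lambda_i=0$ equals $1$. Dividing the numerator and denominator of every other fraction by $\lambda_i$ gives $M_0+H_\mu(\rho^2)$. ∎

**Lemma A.2** (Properties of $H_a$). *Let $a\in[0,\infty)^n$ have exactly $p$ positive entries. If all entries are equal, then $H_a\equiv0$. Otherwise, $H_a$ is strictly decreasing. In both cases $H_a$ is continuous on $(0,\infty)$, and*

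$$
\lim_{t\to\infty}H_a(t)=0,\qquad
\lim_{t\to0}H_a(t)=
\begin{cases}
p,&p<n,\\[1ex]
n-\dfrac{\bigl(\sum_i a_i^{-1}\bigr)^2}{\sum_i a_i^{-2}},&p=n.
\end{cases} \tag{7}
$$

*Proof.* Write $Q(c,t)$ for the sum in (4). It is a quadratic in $c$ with positive leading coefficient, so it has a minimizer $c_t$, and

$$
H_a(t)=\sum_i w_ia_i^2-\frac{\bigl(\sum_i w_ia_i\bigr)^2}{\sum_i w_i},\qquad w_i=(a_i+t)^{-2}.
$$

This expression is continuous for $t>0$. If $p=n$, it is also continuous at $t=0$, where it takes the value in (7).

If all entries are equal, then $c=a_1$ gives $H_a\equiv0$. Otherwise, for every $s>0$, some $a_i-c_s$ is nonzero. Hence, for $t>s$,

$$
H_a(t)\le Q(c_s,t)<Q(c_s,s)=H_a(s).
$$

For the remaining limits, take $c=0$ to get

$$
0\le H_a(t)\le\sum_i\left(\frac{a_i}{a_i+t}\right)^2\le p. \tag{8}
$$

The sum in (8) tends to $0$ as $t\to\infty$. Finally, suppose $p<n$. A zero entry contributes $c_t^2/t^2$ to $Q(c_t,t)\le p$, so $c_t\to0$ as $t\to0$. Each of the $p$ terms of $Q(c_t,t)$ with $a_i>0$ then tends to $1$. Together with (8), this gives $H_a(t)\to p$. ∎

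To state the theorem, define

$$
\rho_{\inf}=\inf\{\rho>0:V_\gamma(\rho)\le\tau^2\},\qquad
\rho_{\sup}=\sup\{\rho>0:V_\sigma(\rho)\le\tau^2\},
$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

**Theorem A.3** (Identifiable Window Theorem [2, Thm. A.2]). *Both bounds are continuous functions of $\rho\in(0,\infty)$ and have the following properties.*

*(i) The bound $V_\gamma$ is strictly decreasing, with*

$$
\lim_{\rho\to0}V_\gamma=\infty,\qquad
\lim_{\rho\to\infty}V_\gamma=
\begin{cases}
\dfrac2{M-M_0},&M_0\ge1,\\[2ex]
\dfrac{2\operatorname{Tr}(\Lambda^{-2})}{M\operatorname{Tr}(\Lambda^{-2})-[\operatorname{Tr}\Lambda^{-1}]^2},&M_0=0.
\end{cases}
$$

*(ii) The bound $V_\sigma$ is nondecreasing. It is strictly increasing if $\Lambda$ has at least two distinct nonzero eigenvalues, and constant otherwise. Its limits are*

$$
\lim_{\rho\to0}V_\sigma=\frac{2\operatorname{Tr}(\Lambda^2)}{M\operatorname{Tr}(\Lambda^2)-[\operatorname{Tr}\Lambda]^2},\qquad
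\lim_{\rho\to\infty}V_\sigma=
\begin{cases}
2/M_0,&M_0\ge1,\\
\infty,&M_0=0.
\end{cases}
$$

*Moreover, for each $\tau>0$,*

$$
\mathcal W_\tau=\{(\sigma^2,\gamma^2)\in(0,\infty)^2:\rho_{\inf}\le\gamma/\sigma\le\rho_{\sup}\}. \tag{9}
$$

*This set is empty exactly when $\rho_{\inf}=\infty$ or $\rho_{\inf}>\rho_{\sup}$.*

*Proof.* We apply Lemma A.2 to the two formulas in (5). Both right-hand sides are positive by Lemma A.1, so the bounds are continuous.

For (i), take $a=\lambda$ and $t=\rho^{-2}$. The list is nonconstant, with $n=M$ and $p=M-M_0$. As $\rho$ runs from $0$ to $\infty$, the quantity $2/V_\gamma$ therefore increases strictly from $0$. Its limit is $M-M_0$ if $M_0\ge1$, and $M-[\operatorname{Tr}\Lambda^{-1}]^2/\operatorname{Tr}(\Lambda^{-2})$ if $M_0=0$.

For (ii), take $a=\mu$ and $t=\rho^2$, so that $n=p=M-M_0$. Then $2/V_\sigma$ runs from $M-[\operatorname{Tr}\Lambda]^2/\operatorname{Tr}(\Lambda^2)$ to $M_0$. It decreases strictly if $\mu$ has two distinct entries, and is constant otherwise. Taking reciprocals proves (i) and (ii).

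By continuity and monotonicity, a ratio $\rho\in(0,\infty)$ satisfies $V_\gamma(\rho)\le\tau^2$ exactly when $\rho\ge\rho_{\inf}$, and $V_\sigma(\rho)\le\tau^2$ exactly when $\rho\le\rho_{\sup}$. This is (9). Since $\rho_{\inf}>0$ by (i), the set is nonempty exactly when $\rho_{\inf}$ is finite and at most $\rho_{\sup}$. ∎

This completes the proof of the main theorem. For completeness, we derive the two consequences drawn from it in [2, Cor. A.3, Thm. A.4]. These deductions follow the ones given there, except that we also record the case $M_0\ge M/2$ of the first.

**Corollary A.4** (Tolerance Threshold). *If $M_0<M/2$, there is exactly one $\rho_\star>0$ at which the two bounds agree. Writing $\tau_\star^2$ for their common value, $\mathcal W_\tau\ne\emptyset$ exactly when $\tau^2\ge\tau_\star^2$. If $M_0\ge M/2$, then $\mathcal W_\tau\ne\emptyset$ exactly when $\tau^2>2/(M-M_0)$.*

*Proof.* The window is nonempty exactly when $\max\{V_\gamma,V_\sigma\}\le\tau^2$ at some $\rho$. If $M_0<M/2$, Theorem A.3 shows that $V_\gamma-V_\sigma$ decreases continuously and strictly from $\infty$ to a negative limit, possibly $-\infty$. It thus has a single zero $\rho_\star$, and monotonicity shows that the maximum is smallest there.

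If $M_0\ge M/2$, then $V_\gamma>2/(M-M_0)\ge2/M_0\ge V_\sigma$ everywhere. The maximum is then $V_\gamma$, whose infimum $2/(M-M_0)$ is not attained. ∎

**Theorem A.5** (Attainment of the Constrained Maximum). *Let $\mathcal W_\tau\ne\emptyset$, and let $\tilde z\ne0$ be the observed residual. When $\rho_{\sup}=\infty$, suppose also that some index $j$ has $\lambda_j=0$ and $\tilde z_j\ne0$. Then $p_\theta(\tilde z)$ attains its maximum over $\mathcal W_\tau$.*

*Proof.* Put $q(\rho)=\sum_i\tilde z_i^2/(1+\rho^2\lambda_i)>0$. For fixed $\rho$, the likelihood is largest at $\sigma^2=q(\rho)/M$. By (9), it remains to minimize the continuous function

$$
\mathcal L(\rho)=M\log q(\rho)+\sum_i\log(1+\rho^2\lambda_i)
$$

over the real numbers $\rho$ with $0<\rho_{\inf}\le\rho\le\rho_{\sup}$. If $\rho_{\sup}<\infty$, this interval is compact. Otherwise,

$$
\mathcal L(\rho)\ge M\log\tilde z_j^2+\log\bigl(1+\rho^2\max_i\lambda_i\bigr)\to\infty\quad\text{as }\rho\to\infty,
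$$

so the minimization can again be restricted to a compact interval. ∎
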